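# A Characterization of Stably Solvable Variational Inequalities with a Positive Linear Operator

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $A$ be a bounded positive linear operator from a real Banach space into its dual, and let $\Phi$ be proper, convex and lower semicontinuous. We give necessary and sufficient conditions for $0\in Ax+\partial\Psi(x)$ to be solvable for every convex lower semicontinuous $\Psi$ uniformly close to $\Phi$. In reflexive spaces these conditions reduce to one inequality for the $\varepsilon$-subgradients of $\Phi$. The analogous inequality characterizes the maximal monotone operators on a reflexive space whose zeros persist under perturbation within an $\varepsilon$-enlargement. If a nonlinear operator is kept fixed, stable solvability is not a Borel property, even in the plane.

*Keywords:* variational inequality, uniform perturbation, semicoercivity, monotone operator, weak compactness

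*Mathematics Subject Classification:* 49J40, 47H05, 46B10

## 1. Introduction

Let $X$ be a real Banach space, regarded as a subspace of $X^{**}$. We write $\langle f,\xi\rangle$ for the pairing of $f\in X^*$ with $\xi\in X^{**}$, and $\Gamma_0(X)$ for the class of proper convex lower semicontinuous functionals on $X$. Except in Section 6, $A:X\to X^*$ is a bounded linear operator which is *positive*, that is, $\langle Ax,x\rangle\ge0$ for all $x$. For $\Psi\in\Gamma_0(X)$, problem $P(A,\Psi)$ consists in finding $x\in\operatorname{Dom}\Psi$ such that

$$\langle Ax,y-x\rangle+\Psi(y)-\Psi(x)\ge0,\quad\forall y\in X. \tag{1}$$

Constraints and loads are included in $\Psi$.

Fix $\Phi\in\Gamma_0(X)$. Its *uniform perturbations* are the $\Psi\in\Gamma_0(X)$ with $\Phi-\delta\le\Psi\le\Phi+\delta$ for some $\delta>0$. They form a complete metric space $\mathcal U(\Phi)$ for the distance $\rho(\Psi,\Psi')=\sup_{\operatorname{Dom}\Phi}|\Psi-\Psi'|$. We call $P(A,\Phi)$ *stably solvable* if $P(A,\Psi)$ has a solution for all $\Psi$ in a neighborhood of $\Phi$ in $\mathcal U(\Phi)$.

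Adly, Ernst and Théra [2] treated the case where $A=0$ and $X$ is reflexive. They proved that stable solvability then holds exactly when $\Phi$ is *semicoercive*, that is, invariant under translation by a closed subspace and coercive on the quotient. They raised the same question for variational inequalities and noted that it was partly open even for positive operators.

Sufficient conditions for the solvability of noncoercive inequalities are classical, see [15], [7] and [4]. Stability was studied in [3] and [1] for semicoercive operators on reflexive spaces, with the load among the perturbed data. A change of load is in general not a uniform perturbation of $\Phi$, and Example 5.6 shows that the two kinds of stability differ. In nonreflexive spaces, the variational forms of James' theorem [16], [17] derive weak compactness from the existence of minimizers under all linear perturbations.

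We answer the question of [2] for every bounded positive linear operator, every $\Phi\in\Gamma_0(X)$ and every Banach space, the perturbations acting on $\Phi$. For reflexive $X$ the answer is short (Theorem 5.2): *$P(A,\Phi)$ is stably solvable if and only if there are $\varepsilon,R>0$ such that*

$$\langle w,y\rangle\ge-R\|w\|\quad\text{whenever } w\in Ay+\partial_\varepsilon\Phi(y). \tag{2}$$

*In that case all uniform perturbations, however large, give solvable problems. Otherwise only a meagre set of them do.* In an arbitrary Banach space (Theorem 5.1), stable solvability amounts to solvability, a variant of (2), and a one-sided compactness condition governed by the skew part of $A$.

The two conditions that the case $A=0$ might suggest are not necessary. A symmetric problem in $\ell^2$ can be stably solvable although its energy is not semicoercive. A problem in $\ell^1$ can be stably solvable on a bounded constraint set which is not weakly compact.

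Section 2 fixes the notation and introduces the two conditions. Section 3 studies the first by a category argument. Section 4 proves that the second is necessary. The main result, its consequences and the examples are in Section 5. Section 6 deals with nonlinear operators, and Section 7 lists what remains open.

## 2. Preliminaries and the two basic conditions

All $\Psi\in\mathcal U(\Phi)$ have the same domain $D$, and their conjugates have the same domain $D^*$. On $D\times D^*$ set

$$\gamma_\Psi(y,v)=\Psi(y)+\Psi^*(v)-\langle v,y\rangle\ge0 .$$

Thus $v\in\partial_\varepsilon\Psi(y)$ means $\gamma_\Psi(y,v)\le\varepsilon$, and $|\gamma_\Psi-\gamma_{\Psi'}|\le2\rho(\Psi,\Psi')$. For $z=(y,v)$, $z'=(y',v')$ and $t\in[0,1]$, Fenchel's inequality and convexity give

$$\langle v-v',y-y'\rangle\ge-\gamma_\Psi(z)-\gamma_\Psi(z'), \tag{3}$$

$$\gamma_\Psi((1-t)z'+tz)\le(1-t)\gamma_\Psi(z')+t\gamma_\Psi(z)+t(1-t)\langle v-v',y-y'\rangle. \tag{4}$$

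We use two standard facts. First, the epigraph of the biconjugate $\Phi^{**}$, taken on $X^{**}$, is the weak* closure of $\operatorname{epi}\Phi$. The second is the *minimax theorem* (see [5, Chapter 6]). Let $C$ and $E$ be nonempty convex sets, with $C$ in a Hausdorff locally convex space. If $F:C\times E\to\mathbb R$ is convex with compact sublevel sets in the first variable and concave in the second, then $\min_C\sup_EF=\sup_E\min_CF$.

The symmetric part of $A$ defines a Hilbert space $H$, with product $(\cdot|\cdot)$ and norm $|\cdot|$, and a bounded operator $j:X\to H$ such that $2(jx|jy)=\langle Ax,y\rangle+\langle Ay,x\rangle$. For $\xi\in X^{**}$ we define $j\xi\in H$ by $(h|j\xi)=\langle j^*h,\xi\rangle$, and $A\xi\in X^*$ by

$$\langle A\xi,y\rangle+\langle Ay,\xi\rangle=2(j\xi|jy),\quad\forall y\in X. \tag{5}$$

This extends $j$ and $A$ to $X^{**}$. Set

$$\alpha(\xi)=\langle A\xi,\xi\rangle-|j\xi|^2 .$$

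By (5), $\alpha(t\xi+x)=t^2\alpha(\xi)$ for $x\in X$ and $t\in\mathbb R$. The form $\alpha$ vanishes when $A$ is symmetric. Its sign is familiar from the study of monotone operators on nonreflexive spaces [11], [8].

We extend to $X^{**}$ the usual gap functional of (1) (see [6], [10]):

$$\begin{aligned}I_\Psi(\xi)&=\Psi^{**}(\xi)+\Psi^*(-A\xi)+|j\xi|^2\\&=\sup_{y\in D,\ v\in D^*}\big\{|j\xi|^2+\langle v,\xi\rangle-\langle A\xi,y\rangle-\Psi(y)-\Psi^*(v)\big\}.\end{aligned} \tag{6}$$

It is convex, and its domain does not depend on $\Psi\in\mathcal U(\Phi)$. For $x\in X$ in this domain, $I_\Psi(x)=\gamma_\Psi(x,-Ax)$. Hence $x$ solves $P(A,\Psi)$ if and only if $I_\Psi(x)\le0$. Fenchel's inequality gives

$$I_\Psi(\xi)+\alpha(\xi)\ge0,\quad\forall\xi\in X^{**}. \tag{7}$$

Let $W\subset X^*$ be the norm closure of the convex cone

$$\{\lambda(Ay+v)+j^*h:\ \lambda\ge0,\ y\in D,\ v\in D^*,\ h\in H\}.$$

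Its polar cone is

$$N=\{d\in X^{**}:\ jd=0,\ \langle Ay+v,d\rangle\le0\ \ \forall y\in D,\ \forall v\in D^*\}.$$

By (5) and (6),

$$I_\Psi(\xi+d)\le I_\Psi(\xi),\quad\forall d\in N. \tag{8}$$

We call $\xi\in X^{**}$ *admissible* if $I_\Phi(\xi)<+\infty$ and $\alpha(\xi)\ge0$. Our two conditions are the following.

**(S)** There are $\varepsilon,R>0$ such that $\displaystyle\inf_{x\in X,\ \|x\|\le R}\langle Ax+v,x-y\rangle\le0$ whenever $v\in\partial_\varepsilon\Phi(y)$.

**(K)** For every admissible $\xi$, the set $\xi+N$ meets $X$.

Condition (K) is automatic when $X$ is reflexive.

Suppose that $x_0$ solves $P(A,\Phi)$, and replace each $\Psi$ by $\Psi(x_0+\cdot)+\langle Ax_0,\cdot\rangle-\Phi(x_0)$. Pairs $(y,v)$ become $(y-x_0,v+Ax_0)$, with the same value of $\gamma_\Psi$, and $I_\Psi$ becomes $I_\Psi(x_0+\cdot)$. The sets $W$ and $N$ are unchanged. So are stable solvability, (K) and, up to the value of $R$, (S). Whenever $P(A,\Phi)$ is solvable we may therefore assume that

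$$\Phi\ge0,\qquad\Phi^*\ge0,\qquad\Phi(0)=\Phi^*(0)=0. \tag{9}$$

Then $I_\Phi(0)=0$, and $W$ contains $D^*$, $A(D)$ and $j^*(H)$.

## 3. The coercivity condition

The necessity of (S) is a uniform boundedness principle.

**Theorem 3.1.** *If (S) fails, the set of $\Psi\in\mathcal U(\Phi)$ for which $P(A,\Psi)$ has a solution is meagre.*

**Proof of Theorem 3.1.** For $k\ge1$, let $\mathcal F_k$ be the set of $\Psi$ for which there is a solution of norm at most $k$. Take $\Psi_0\in\mathcal F_k$, such a solution $x_0$, and $t\in(0,1)$. Since (S) fails, there are $y$, $v\in\partial_1\Phi(y)$ and $\kappa>0$ with

$$\langle Ax+v,x-y\rangle\ge\kappa\quad\text{for }\|x\|\le2k/t. \tag{10}$$

Put $(y_t,v_t)=(1-t)(x_0,-Ax_0)+t(y,v)$. Taking $x=x_0$ in (10) gives $\langle v+Ax_0,y-x_0\rangle<0$. Hence, by (4),

$$\gamma_{\Psi_0}(y_t,v_t)\le t\,(1+2\rho(\Psi_0,\Phi)).$$

The functional $\Psi_t=\max\{\Psi_0,\ \Psi_0(y_t)+\langle v_t,\cdot-y_t\rangle\}$ satisfies $\rho(\Psi_t,\Psi_0)\le\gamma_{\Psi_0}(y_t,v_t)$ and $v_t\in\partial\Psi_t(y_t)$. In particular $\Psi_t\to\Psi_0$ as $t\to0$.

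Let $\Psi\in\mathcal F_k$, with a solution $x'$ of norm at most $k$. Write $x'=(1-t)x_0+tx$, so that $\|x\|\le2k/t$. By (10) and (3),

$$t^2\kappa\le\langle Ax'+v_t,x'-y_t\rangle\le\gamma_\Psi(y_t,v_t)\le2\rho(\Psi,\Psi_t).$$

Thus $\Psi_t\notin\overline{\mathcal F_k}$. No point of $\mathcal F_k$ is therefore interior to $\overline{\mathcal F_k}$, and $\mathcal F_k$ is nowhere dense. □

In the other direction, (S) produces solutions in the bidual.

**Lemma 3.2.** *Assume (9) and (S). For every $\Psi\in\mathcal U(\Phi)$ there is $\xi\in X^{**}$ with $I_\Psi(\xi)\le0$.*

**Proof of Lemma 3.2.** Put $\delta=\max\{\varepsilon,2\rho(\Psi,\Phi)\}$ and $R'=2\delta R/\varepsilon$. Fix $(y,v)\in D\times D^*$ and set

$$m(r)=\inf_{x\in X,\ \|x\|\le r}\big\{|jx|^2+\langle v,x\rangle-\langle Ax,y\rangle\big\},\qquad\sigma=\Psi(y)+\Psi^*(v),\qquad\kappa=-\langle v,y\rangle.$$

We have $m\le0$ and, by convexity, $m(sr)\le s\,m(r)$ for $0<s\le1$. Moreover

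$$\sigma\ge-\kappa,\qquad\sigma\ge\Phi(y)+\Phi^*(v)-\delta\ge-\delta.$$

We claim that $m(R')\le\sigma$. This is clear if $\sigma\ge0$. Otherwise $\kappa>0$ and $\Phi(y)+\Phi^*(v)<\delta$. Let $s=\min\{1,\delta/\kappa\}$ and $t=s\varepsilon/(2\delta)\le1/2$. By (9),

$$\gamma_\Phi(ty,tv)\le t\delta+t^2\kappa\le\varepsilon.$$

Condition (S) at $(ty,tv)$, divided by $t^2$, reads $m(R/t)\le-\kappa$. Since $sR/t=R'$, we obtain $m(R')\le-s\kappa=-\min\{\kappa,\delta\}\le\sigma$, as claimed.

The expression in braces in (6) is concave in $(y,v)$, and it is convex and weak* lower semicontinuous in $\xi$. By the claim, its minimum over the ball of radius $R'$ in $X^{**}$ is nonpositive for each $(y,v)$. The minimax theorem completes the proof. □

**Lemma 3.3.** *Assume (S), with constants $\varepsilon$ and $R$. If $x\in X$ and $I_\Phi(x)<\varepsilon$, then $\langle f,x\rangle\ge-R\|f\|$ for all $f\in W$.*

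**Proof of Lemma 3.3.** It suffices to consider $f=\lambda w+j^*h$, where $\lambda\ge0$, $w=Ay+v$ and $(y,v)\in D\times D^*$. Put $(y_t,v_t)=(1-t)(x,-Ax)+t(y,v)$, so that $Ay_t+v_t=tw$. By (4), $v_t\in\partial_\varepsilon\Phi(y_t)$ for small $t>0$. Condition (S) then provides $x_t$ with $\|x_t\|\le R$ and

$$|j(x_t-y_t)|^2+t\langle w,x_t-y_t\rangle=\langle Ax_t+v_t,x_t-y_t\rangle\le t^2.$$

As $t\to0$, we get $jx_t\to jx$ and $\limsup\langle w,x_t\rangle\le\langle w,x\rangle$. Hence $\langle f,x\rangle\ge\limsup\langle f,x_t\rangle\ge-R\|f\|$. □

## 4. The one-sided compactness condition

**Theorem 4.1.** *If $P(A,\Phi)$ is stably solvable, then (K) holds.*

In this section we assume stable solvability and (9). By Theorem 3.1 and Baire's theorem, (S) holds. We decrease its constant $\varepsilon$ so that $P(A,\Psi)$ is solvable whenever $\rho(\Psi,\Phi)\le2\varepsilon$.

For an admissible $\xi$, put $u=-A\xi\in D^*$ and

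$$\eta(\xi)=I_\Phi(\xi)+\alpha(\xi)=\Phi^{**}(\xi)+\Phi^*(u)-\langle u,\xi\rangle.$$

For $0<t\le1$, the point $t\xi$ is admissible and $\eta(t\xi)\le t\eta(\xi)$. The affine function $\ell(x)=\Phi^{**}(\xi)+\langle u,x-\xi\rangle$ satisfies $\ell\le\Phi+\eta(\xi)$. We associate with $\xi$ the set

$$T=\{x\in X:\ \Phi(x)\le\ell(x),\ \ jx=j\xi,\ \ \langle Ax+u,y-x\rangle\ge0\ \ \forall y\in D\}.$$

It is convex, because $\langle Ax,x\rangle$ is constant where $jx=j\xi$. For $x\in T$ and $y\in D$ we have

$$\langle-Ax,y-x\rangle\le\ell(y)-\ell(x)\le\Phi(y)-\Phi(x)+\eta(\xi).$$

Therefore

$$I_\Phi(x)\le\eta(\xi),\quad\forall x\in T. \tag{11}$$

For a nonempty $V\subset D^*$, let $h_V(x)=\sup_{v\in V}\langle v-u,x-\xi\rangle$. The next lemma constructs a perturbation whose solutions must imitate $\xi$.

**Lemma 4.2.** *Let $\xi$ be admissible, with $\eta(\xi)<\varepsilon$. Then $\alpha(\xi)=0$. Moreover, let $V_1,V_2,\dots$ be nonempty bounded subsets of $D^*$, on each of which $\Phi^*$ is bounded. Suppose that either*

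(i) *each $V_k$ is a singleton, or*

(ii) *there is a sequence $(x_m)$ in $T$ with $\limsup_mh_{V_k}(x_m)\le0$ for each $k$.*

*Then some $x\in T$ satisfies $h_{V_k}(x)\le0$ for all $k$.*

**Proof of Lemma 4.2.** Let $g_0=\max\{\Phi-\ell,0\}$. By Fenchel's inequality, $h_{V_k}\le g_0+c_k$ for some constants $c_k>0$. Choose $t_k\in(0,1]$ with $t_kc_k\le\varepsilon/k$, and set

$$g=\max\Big\{g_0,\ \sup_kt_kh_{V_k}\Big\}.$$

Since $t_kh_{V_k}\le g_0+\varepsilon/k$, we have $g_0\le g\le g_0+\varepsilon$. For the same reason, $g(y_i)\to0$ along any net such that $g_0(y_i)\to0$ and $\limsup_ih_{V_k}(y_i)\le0$ for each $k$.

Let $\theta(s)=\sqrt{s^2+\varepsilon^2}-\varepsilon$ on $[0,+\infty]$, and $\Psi=\ell+\theta\circ g$. Then $\Psi\in\Gamma_0(X)$. Since $s-\varepsilon\le\theta(s)\le s$, we have $\Phi-\varepsilon\le\Psi\le\Phi+2\varepsilon$. So $P(A,\Psi)$ has a solution $x\in D$, and

$$\theta(g(x))\le\theta(g(y))+\langle Ax+u,y-x\rangle,\quad\forall y\in D. \tag{12}$$

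In case (i), take a net $(y_i,s_i)$ in $\operatorname{epi}\Phi$ converging weak* to $(\xi,\Phi^{**}(\xi))$. Then $g(y_i)\to0$. As $Ax+u=A(x-\xi)$, passing to the limit in (12) gives

$$\theta(g(x))+|j(x-\xi)|^2+\alpha(\xi)\le0.$$

All three terms are nonnegative, so they vanish. Singletons $V_k$ can always be chosen, so this proves the first assertion.

In case (ii), $g(x_m)\to0$. Put $y=x_m$ in (12) and add the inequality $0\le\langle Ax_m+u,x-x_m\rangle$. This gives $\theta(g(x))+|j(x-\xi)|^2\le\theta(g(x_m))\to0$.

In both cases $g(x)=0$ and $jx=j\xi$. Finally, replace $y$ by $x+s(y-x)$ in (12), where $0<s<1$. Since $\theta(r)\le r^2/(2\varepsilon)$,

$$0\le\frac{s^2g(y)^2}{2\varepsilon}+s\langle Ax+u,y-x\rangle.$$

Dividing by $s$ and letting $s\to0$ shows that $x\in T$. □

Let $\xi$ be as in Lemma 4.2, let $x\in T$ and put $d=x-\xi$. Then $jd=0$ and $\langle Ad,d\rangle=\alpha(\xi)=0$. For $y\in D$, relation (5) yields

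$$\langle Ay+u,d\rangle=\langle A(y-x),d\rangle+\langle Ad,d\rangle=-\langle Ax+u,y-x\rangle\le0.$$

Consequently

$$\langle Ay+v,x-\xi\rangle\le\langle v-u,x-\xi\rangle,\quad\forall x\in T,\ y\in D,\ v\in D^*. \tag{13}$$

**Lemma 4.3.** *The cones $N$ and $W$ are linear subspaces. If $\xi$ is admissible and $E\subset W$ is countable, some $x\in X$ agrees with $\xi$ on $E$.*

**Proof of Lemma 4.3.** Let $d\in N$ and $s>0$. By (8), $I_\Phi(sd)\le0$, so $sd$ is admissible by (7). Lemma 4.2, applied for small $s$, gives $\alpha(d)=0$. Hence $\eta(sd)=0$ for every $s>0$.

Fix $w=Ay+v$ with $(y,v)\in D\times D^*$, and apply Lemma 4.2 to $\xi=sd$ and $V_k=\{v\}$. By (11), Lemma 3.3 and (13), the resulting point $x$ satisfies

$$-R\|w\|\le\langle w,x\rangle\le s\langle w,d\rangle\le0.$$

As $s$ is arbitrary, $\langle w,d\rangle=0$. Thus $N$ is a subspace, and by the bipolar theorem so is $W$.

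For the second assertion we may rescale $\xi$ so that $\eta(\xi)<\varepsilon$. Choose a sequence $(v_k)$ in $D^*$ such that $E\cup(-E)$ lies in the norm closure of

$$\{\lambda(Ay+v_k)+j^*h:\ \lambda\ge0,\ y\in D,\ k\ge1,\ h\in H\}.$$

Lemma 4.2 with $V_k=\{v_k\}$, together with (13), gives $x\in T$ such that $x-\xi$ is nonpositive on this closure. Hence $x-\xi$ vanishes on $E$. □

It remains to pass from countable subsets to the whole of $W$. We use a double limit argument in the manner of Eberlein and Grothendieck [12].

**Proof of Theorem 4.1.** Let $\xi$ be admissible. As $N$ is a cone, we may assume that $\eta(\xi)<\varepsilon$. Then $T\neq\emptyset$ by Lemma 4.2. The sets

$$V_k=\{v\in X^*:\ \|v\|\le k,\ \Phi^*(v)\le k\}$$

are nonempty, convex and weak* compact, and they increase to $D^*$. It is enough to prove that

$$\inf_Th_{V_k}\le0,\quad\forall k. \tag{14}$$

Indeed, we can then choose $x_m\in T$ with $h_{V_m}(x_m)\le1/m$. Case (ii) of Lemma 4.2 and (13) provide $x\in T$ with $x-\xi\in N$.

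Suppose that (14) fails, so that $h_V\ge2\kappa>0$ on $T$ for some $V=V_k$. Take any $x_1\in T$. Given $x_1,\dots,x_n\in T$, the minimax theorem on $\operatorname{co}\{x_1,\dots,x_n\}\times V$ gives $v_n\in V$ with

$$\langle v_n-u,x_i-\xi\rangle\ge\kappa,\quad i\le n. \tag{15}$$

Case (i) of Lemma 4.2 then gives $x_{n+1}\in T$ with

$$\langle v_i-u,x_{n+1}-\xi\rangle\le0,\quad i\le n. \tag{16}$$

Write $\operatorname{Lim}$ for limits along a fixed free ultrafilter on $\mathbb N$. By (11) and Lemmas 3.3 and 4.3, $|\langle f,x_n\rangle|\le R\|f\|$ on $W$. The Hahn–Banach theorem gives $\zeta\in X^{**}$ with

$$\langle f,\zeta\rangle=\operatorname{Lim}_n\langle f,x_n\rangle,\quad\forall f\in W.$$

We check that $\zeta$ is admissible. Since $W$ contains $j^*(H)$ and $A(D)$, we have $j\zeta=j\xi=jx_n$ and, by (5), $\langle A\zeta,y\rangle=\operatorname{Lim}_n\langle Ax_n,y\rangle$ for $y\in D$. Since $W$ also contains $D^*$, (6) and (11) give $I_\Phi(\zeta)\le\varepsilon$. The last condition in the definition of $T$ passes to the limit:

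$$\langle A\zeta+u,y\rangle\ge\langle u,\zeta\rangle+|j\zeta|^2,\quad\forall y\in D.$$

As $\Phi^{**}(\zeta)<+\infty$, we may let $y\in D$ tend weak* to $\zeta$. This gives $\alpha(\zeta)\ge0$.

Let $v_\infty\in V$ be the weak* limit of $(v_n)$ along the ultrafilter, and let $b=\operatorname{Lim}_n\langle v_n-u,\xi\rangle$. By Lemma 4.3, some $z\in X$ agrees with $\zeta$ at $u$, at $v_\infty$ and at all the $v_n$. Taking limits first in $n$ and then in $i$, we deduce from (15) that

$$\langle v_\infty-u,z\rangle\ge b+\kappa.$$

On the other hand, the limit in $n$ in (16) gives $\langle v_i-u,z\rangle\le\langle v_i-u,\xi\rangle$. Because $z\in X$, the limit in $i$ yields $\langle v_\infty-u,z\rangle\le b$. This contradiction proves (14). □

## 5. The main result and its consequences

**Theorem 5.1 (Main Result).** *Let $X$ be a real Banach space, $A:X\to X^*$ a bounded positive linear operator and $\Phi\in\Gamma_0(X)$. The following are equivalent:*

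(a) *$P(A,\Phi)$ is stably solvable;*

(b) *$P(A,\Psi)$ has a solution for every $\Psi\in\mathcal U(\Phi)$;*

(c) *$P(A,\Phi)$ has a solution, and (S) and (K) hold.*

**Theorem 5.2.** *If in addition $X$ is reflexive, these properties hold if and only if (2) holds for some $\varepsilon,R>0$. When they fail, $P(A,\Psi)$ is solvable only for a meagre set of $\Psi\in\mathcal U(\Phi)$.*

**Proof of Theorem 5.1.** Clearly (b) implies (a). By Theorems 3.1 and 4.1, (a) implies (c). Assume (c), normalize as in (9), and let $\Psi\in\mathcal U(\Phi)$. Lemma 3.2 gives $\xi$ with $I_\Psi(\xi)\le0$, and $\xi$ is admissible by (7). By (K) there is $x\in X\cap(\xi+N)$. Then $I_\Psi(x)\le0$ by (8), so $x$ is a solution. □

**Proof of Theorem 5.2.** We first recall a known fact (see [18]):

> (Z) A maximal monotone operator $M$ on a reflexive space has a zero if $\langle w,y\rangle\ge-R\|w\|$ for all $w\in My$.

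Indeed, let $J$ be the duality map and $\lambda>0$. Rockafellar's surjectivity theorem gives $y_\lambda$ and $w_\lambda\in My_\lambda\cap(-\lambda Jy_\lambda)$. The hypothesis forces $\|y_\lambda\|\le R$, so $w_\lambda\to0$ as $\lambda\to0$. By maximality, any weak cluster point of $y_\lambda$ is a zero.

Assume (2) and let $\rho(\Psi,\Phi)\le\varepsilon/2$. Then $\partial\Psi\subset\partial_\varepsilon\Phi$, and $A+\partial\Psi$ is maximal monotone by Rockafellar's sum theorem [18]. So (Z) gives a solution.

Conversely, for $w=Ay+v$ and $\|x\|\le R$, positivity gives

$$\langle Ax+v,x-y\rangle\ge\langle w,x-y\rangle\ge-R\|w\|-\langle w,y\rangle.$$

Thus (S) implies (2). If (2) fails for all $\varepsilon$ and $R$, Theorem 3.1 applies, and (a) fails by Baire's theorem. □

When $A=0$, we have $I_\Phi=\Phi-\inf\Phi$ for every $\Phi$ bounded below. The next statement therefore contains the main theorem of [2].

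**Corollary 5.3.** *If $X$ is reflexive and $P(A,\Phi)$ is stably solvable, then $I_\Phi$ is semicoercive.*

**Proof of Corollary 5.3.** Assume (9). By Lemma 4.3 and (8), $I_\Phi$ is invariant under the closed subspace $N$, and $W=N^\perp$. If $I_\Phi(x)$ is finite, Lemma 3.3 applies to $tx$ with $t=\varepsilon/(\varepsilon+I_\Phi(x))$. It gives $\operatorname{dist}(x,N)\le R(1+I_\Phi(x)/\varepsilon)$. □

In the setting of unilateral elasticity, compatibility conditions of the following type are classically sufficient for existence [15], [7]. Here such a condition is also necessary for stable existence. We write $\Phi_\infty$ for the recession functional of $\Phi$, which is the support functional of $D^*$.

**Corollary 5.4.** *Let $X$ be reflexive. Suppose that $Y=\{x:\langle Ax,x\rangle=0\}$ is finite-dimensional and that $\langle Ax,x\rangle\ge c\operatorname{dist}(x,Y)^2$ for some $c>0$. Then $P(A,\Phi)$ is stably solvable if and only if*

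$$N=\Big\{d\in Y:\ \Phi_\infty(d)+\sup_{y\in D}\langle Ay,d\rangle\le0\Big\}$$

*is a linear subspace.*

**Proof of Corollary 5.4.** Necessity is contained in Lemma 4.3. Suppose that $N$ is a subspace and that (2) always fails. Take $w_n\in Ay_n+\partial_1\Phi(y_n)$ with $\langle w_n,y_n\rangle<-n\|w_n\|$. For $(y,v)\in D\times D^*$ and $n\ge\|y\|$ we have $\langle w_n,y_n-y\rangle\le0$, whence

$$|jy_n|^2+\langle v,y_n\rangle-\langle Ay_n,y\rangle\le\Phi(y)+\Phi^*(v)+1. \tag{17}$$

Let $z_n$ be a point of least norm in $y_n+N$. Neither $\langle w_n,y_n\rangle$ nor the left side of (17) changes when $y_n$ is replaced by $z_n$. Hence $\|z_n\|>n$ and $|jz_n|^2=O(\|z_n\|)$. A subsequence of $z_n/\|z_n\|$ therefore converges to some $d\in Y$, and $\operatorname{dist}(d,N)=1$. But dividing (17) by $\|z_n\|$ and using (5) gives $d\in N$, a contradiction. □

For bounded constraint sets we obtain the exact substitute for weak compactness.

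**Corollary 5.5.** *Let $\Phi$ be the indicator of a nonempty bounded closed convex subset $C$ of a Banach space $X$, and let $\widehat C$ be the weak\* closure of $C$ in $X^{**}$. Then $P(A,\Phi)$ is stably solvable if and only if $\alpha<0$ on $\widehat C\setminus X$.*

**Proof of Corollary 5.5.** Here $D^*=X^*$, $N=\{0\}$ and $\operatorname{Dom}I_\Phi=\widehat C$, so the stated condition is (K). Condition (S) holds, by taking $x=y$. The minimax theorem for $|j\xi|^2-\langle A\xi,y\rangle$ on $\widehat C\times C$ gives $\xi$ with $I_\Phi(\xi)\le0$. Under (K), relation (7) forces $\xi\in X$, so $P(A,\Phi)$ is solvable. Theorem 5.1 now applies. □

**Example 5.6.** Let $X=\ell^2$, $(Ax)_n=x_n/n$ and $\Phi(x)=\sum_n|x_n|/n^2$. Every $v\in D^*$ satisfies $|v_n|\le n^{-2}$, so $Ax+v=0$ for some $x$ with $\|x\|\le2$. Hence (S) holds and the problem is stably solvable.

However, the energy $\frac12\langle Ax,x\rangle+\Phi(x)$ vanishes only at $0$ and is bounded on the sequence $(\sqrt n\,e_n)$. It is thus not semicoercive. Moreover, the range of $A+\partial\Phi$ lies in the range of $A$, so arbitrarily small loads destroy solvability.

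**Example 5.7.** The converse of Corollary 5.3 is false. Keep the same $A$, choose $e\in\ell^2$ outside its range, and let $\Phi(x)=|\langle e,x\rangle|$. Then $I_\Phi$ is the indicator of $\{0\}$. For $\Psi(x)=|\langle e,x\rangle-\delta|$ with $\delta>0$, the only possible solution is $0$. It is not a solution, since $\partial\Psi(0)=\{-e\}$.

**Example 5.8.** Let $X=\ell^1$, let $C=\{x\ge0:\sum_nx_n=1\}$, and let

$$(Ax)_n=\sum_{k<n}x_k-\sum_{k>n}x_k.$$

Up to sign, this is Gossez's skew operator [11]. Every $\xi\in\widehat C\setminus X$ has the form $x+\mu$, where $x\in\ell^1$ and $\mu\neq0$ is a positive functional on $\ell^\infty$ vanishing on $c_0$. Since $(Ay)_n\to\sum_ky_k$, relation (5) gives $A\mu=-\|\mu\|(1,1,\dots)$. So $\alpha(\xi)=-\|\mu\|^2<0$.

Hence $P(A,\Psi)$ is solvable for every $\Psi\in\Gamma_0(X)$ which is bounded on $C$ and infinite elsewhere, although $C$ is not weakly compact. The operator $-A$ describes the game in which the larger integer wins, and stability fails for it. Holzman [13] proved that this game is the only obstruction to the hereditary minimax property of win-lose games, which is a related one-sided phenomenon.

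## 6. Nonlinear operators

Let $X$ be reflexive and let $M\subset X\times X^*$ be maximal monotone. For $z=(y,w)$ put $c(z)=\langle w,y\rangle$ and

$$e(z)=\sup_{m\in M}\big(-c(z-m)\big),\qquad M^\varepsilon=\{z:\ e(z)\le\varepsilon\}.$$

By maximality, $e\ge0$. The set $M^\varepsilon$ is the $\varepsilon$-enlargement of $M$ [9]. By (3), $\rho(\Psi,\Phi)\le\varepsilon/2$ implies $A+\partial\Psi\subset(A+\partial\Phi)^\varepsilon$. So the maximal monotone operators contained in $M^\varepsilon$ are natural uniform perturbations of $M$.

**Theorem 6.1.** *For a maximal monotone operator $M$ on a reflexive Banach space, the following are equivalent:*

(a) *for some $\varepsilon>0$, every maximal monotone $B\subset M^\varepsilon$ has a zero;*

(b) *for some $\varepsilon,R>0$, we have $\langle w,y\rangle\ge-R\|w\|$ for all $(y,w)\in M^\varepsilon$.*

We need an extension lemma. Its proof adapts an argument of Simons and Zălinescu [19].

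**Lemma 6.2.** *Every monotone subset of $M^\varepsilon$ is contained in a maximal monotone operator $B\subset M^\varepsilon$.*

**Proof of Lemma 6.2.** By Zorn's lemma, extend the given set to a set $B$ which is maximal among the monotone subsets of $M^\varepsilon$. Let $z_0$ be monotonically related to $B$. We must show that $z_0\in B$, and by translation we may assume that $z_0=0$.

The functions $L_p(z)=c(z)-c(z-p)$ are affine and continuous. Let $f$ be the supremum of the functions $L_p$ for $p\in B$ and $L_p-\varepsilon$ for $p\in M$. Consider a convex combination of these functions, with points $p_i$, weights $\lambda_i$ and total weight $\lambda$ on those of the second kind. With $\bar p=\sum\lambda_ip_i$, it equals

$$L_{\bar p}-\sum_{i<k}\lambda_i\lambda_k\,c(p_i-p_k)-\lambda\varepsilon\le L_{\bar p}+\lambda(1-\lambda)\varepsilon-\lambda\varepsilon\le L_{\bar p}.$$

For the norm $\|(y,w)\|^2=\|y\|^2+\|w\|^2$, we have

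$$\min_z\big\{L_{\bar p}(z)+\tfrac12\|z\|^2\big\}=-c(\bar p)-\tfrac12\|\bar p\|^2\le0.$$

The minimax theorem gives $z$ with $f(z)\le-\frac12\|z\|^2\le c(z)$. So $z$ lies in $M^\varepsilon$ and is monotonically related to $B$, whence $z\in B$. Then $0\le c(z)=L_z(z)\le f(z)\le-\frac12\|z\|^2$, and $z=0$. □

**Proof of Theorem 6.1.** By (Z), (b) implies (a). For the converse we use the identity

$$c((1-t)a+tz-p)=(1-t)c(a-p)+t\,c(z-p)-t(1-t)c(z-a). \tag{18}$$

It gives, for $0<t<1$,

$$e((1-t)a+tz)\le(1-t)e(a)+t\,e(z)+t(1-t)c(z-a). \tag{19}$$

Taking $t=1/2$ shows that $c(z-a)\ge-4\varepsilon$ for $a,z\in M^\varepsilon$.

Suppose that (a) holds for $\varepsilon$ and that (b) fails. We construct $a_n=(x_n,0)$ with $e(a_n)<\varepsilon$, points $z_n=(y_n,w_n)\in M^\varepsilon$ and numbers $t_n\in(0,1)$ such that, for $p_n=(1-t_n)a_n+t_nz_n$,

$$t_n\langle w_n,y_n\rangle<-(n+\|x_n\|)\|w_n\|,\qquad c(p_n-p_k)>0\quad(k<n). \tag{20}$$

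The first inequality implies $c(z_n-a_n)<0$. By (19), $e<\varepsilon$ on the segment $[a_n,z_n)$.

Assume the construction done for $k<n$. Choose $t_k'\in(t_k,1)$ so close to $t_k$ that the points $p_k'=(1-t_k')a_k+t_k'z_k$ still form a monotone set. This set, which is empty if $n=1$, lies in $M^{\varepsilon'}$ for some $\varepsilon'\in(0,\varepsilon)$. Lemma 6.2 and (a) give $a_n=(x_n,0)\in M^{\varepsilon'}$ with

$$0\le c(p_k'-a_n)=t_k'\big(\langle w_k,x_k-x_n\rangle+t_k'\,c(z_k-a_k)\big),\quad k<n.$$

Since $t_k<t_k'$ and $c(z_k-a_k)<0$, it follows that $c(p_k-a_n)>0$. Choose $t_n$ so small that $(1-t_n)c(a_n-p_k)>4\varepsilon t_n$ for all $k<n$. As (b) fails, some $z_n\in M^\varepsilon$ satisfies the first inequality in (20). The second then follows from (18).

By Lemma 6.2 and (a), some point $(x,0)$ is monotonically related to every $p_n$. This means that $\langle w_n,(1-t_n)x_n+t_ny_n-x\rangle\ge0$. By (20), $\|x\|>n$ for all $n$, which is impossible. □

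If a nonlinear operator is kept fixed and only $\Phi$ moves, no criterion of this form exists. Problem $P(A,\Psi)$ is still defined by (1).

**Theorem 6.3.** *Let $\Phi(s,t)=s^2$ on $\mathbb R^2$. The continuous monotone maps $A:\mathbb R^2\to\mathbb R^2$ for which $P(A,\Phi)$ is stably solvable do not form a Borel set for the topology of locally uniform convergence.*

Each of (S) and (2) defines an $F_\sigma$ set of such maps. So linearity cannot be dropped from Theorem 5.2.

**Proof of Theorem 6.3.** Let $\sigma$ range over the nonempty finite sequences of positive integers, and let $|\sigma|$ be the length of $\sigma$. Choose compact intervals $J_\sigma$ and smooth functions $b_\sigma:\mathbb R\to[0,1]$ such that:

- $b_\sigma$ is supported in $J_\sigma$, and $J_{(k)}\subset(0,1/k)$;
- distinct sequences of equal length have disjoint intervals;
- $b_\sigma=1$ on $J_\tau$ whenever $\tau$ properly extends $\sigma$.

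Take $c_\sigma>0$ with $\sum_\sigma c_\sigma|\sigma|\,\|b_\sigma\|_{C^2}\le1$. Let $\chi$ be a smooth convex function which vanishes exactly on $(-\infty,0]$ and satisfies $0\le\chi'\le1$.

For a tree $\mathcal T$ on the positive integers, let $\mathcal T'$ consist of the sequences $(k,\tau)$ with $k\ge1$ and $\tau\in\mathcal T$. Set

$$f_{\mathcal T}(s,t)=s^2+\sum_{\sigma\in\mathcal T'}c_\sigma\,\chi\big(|\sigma|b_\sigma(s)-t\big).$$

Each term of the series becomes convex after adding $\frac12c_\sigma|\sigma|\,\|b_\sigma''\|_\infty s^2$. Hence $f_{\mathcal T}$ is convex. It is of class $C^1$, and $\mathcal T\mapsto\nabla f_{\mathcal T}$ is continuous. Moreover $\inf_tf_{\mathcal T}(s,t)=s^2$, and this infimum is attained if and only if

$$\sup_{\sigma\in\mathcal T'}|\sigma|\,b_\sigma(s)<+\infty. \tag{21}$$

A bounded convex function on a line is constant, so every $\Psi\in\mathcal U(\Phi)$ has the form $\psi(s)$. Problem $P(\nabla f_{\mathcal T},\Psi)$ is the minimization of $f_{\mathcal T}+\Psi$. It is solvable if and only if (21) holds at the unique minimizer of $s^2+\psi(s)$.

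If $\mathcal T$ has no infinite branch, each $s$ lies in only finitely many $J_\sigma$ with $\sigma\in\mathcal T'$. Then (21) always holds, and the problem is stably solvable.

If $\mathcal T$ has an infinite branch, then for each $k$ condition (21) fails at some $s_k\in(0,1/k)$. The function $\psi_k(s)=\max\{s^2,\,3s_k^2-2s_ks\}$ is within $4s_k^2$ of $s^2$, and $s_k$ minimizes $s^2+\psi_k(s)$. So the problem is not stably solvable.

The trees without an infinite branch do not form a Borel set [14], and the theorem follows. □

## 7. Concluding remarks

For a bounded positive linear operator, the stability of a solvable problem has exactly two possible obstructions. Solutions may escape to infinity, which (S) excludes, or into the bidual, which (K) excludes. When neither occurs, the size of the perturbation is irrelevant.

Two questions are not answered here. The first is to find the analogue of (K) that would extend Theorem 6.1 to nonreflexive spaces. The second concerns perturbations of the constraint set in the Hausdorff distance, for a general positive operator and a fixed load. Such perturbations change $\operatorname{Dom}\Phi$, so our arguments do not apply to them.
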